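\documentclass[10pt]{amsart}
\usepackage{amssymb,amsmath,enumerate}
\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{coro}[theo]{Corollary}
\newtheorem{defi}[theo]{Definition}
\newtheorem{assum}[theo]{Assumption}
\theoremstyle{definition}
\newtheorem{exa}[theo]{Example}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}

\begin{document}

\title[Lognormal equilibria of interacting point processes]{Lognormal equilibria of multiplicatively interacting point processes, Poisson firing and independence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a network of multiplicatively interacting point processes, each spike multiplies the rates of its targets by fixed factors. We determine all networks with an exactly lognormal equilibrium, continuous or on a lattice. They include networks with arbitrarily strong self-excitation and inhibitory feedback. They converge, with all moments, from every initial state in the affine span of the equilibrium log-rates, even if the weights are incommensurate. We then prove a converse of Burke's theorem for networks with one input and invertible recurrent coupling. If a single neuron, subject to an explicit genericity condition, fires a Poisson train in an equilibrium with finite moments, then the whole network is of the lognormal type. Finally, we list all networks of self-inhibiting neurons that have an equilibrium with independent rates. Those with invertible recurrent coupling are feed-forward.
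\end{abstract}

\maketitle

\section{Introduction}

The stationary regime of a system of interacting point processes is rarely known in closed form once inhibition is present. For the linear processes of Hawkes~\cite{Haw} one can compute means and covariances, but their interactions are excitatory. Cardanobile and Rotter~\cite{CR} introduced a model in which both signs are allowed. Unit $a$ fires with the instantaneous rate
\begin{equation}\label{model}
\lambda_a(t)=\lambda_a(0)\exp\Big(\sum_b \ell_{ab}N_b(t-)\Big),
\end{equation}
where $N_b$ counts the spikes of unit $b$ and $w_{ab}=e^{\ell_{ab}}$ is a synaptic weight. By neglecting the covariances of the rates they obtained the \emph{rate equation}
\begin{equation}\label{rate}
\frac{dy_a}{dt}=y_a\sum_b\ell_{ab}y_b .
\end{equation}
They left the existence of equilibria, and the convergence to them, as open problems. For one neuron with Poisson input, their simulations and a moment recursion indicated that the stationary rate is close to lognormal, with a slight distortion.

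We ask for which networks the distortion vanishes. The answer is easiest to state for one Poisson input, labelled $0$, and $n$ neurons with an invertible matrix of recurrent couplings. There is a lognormal equilibrium if and only if the neurons can be numbered in such a way that
\begin{equation}\label{chain}
\begin{gathered}
\sum_{b=0}^n\ell_{ab}=0\quad\text{for all }a,\text{ and the matrix}\\
\Sigma_{aj}:=\sum_{b=0}^{j-1}\ell_{ab},\quad 1\le a,j\le n,\quad\text{is symmetric and positive definite.}
\end{gathered}
\end{equation}
The partial sums $\Sigma_{aj}$ are then the covariances of the log-rates, and neuron $n$ fires an exact Poisson train.

The classification, Theorem~\ref{th:class}, has a short proof. Most of our work goes into three further results. Theorem~\ref{th:conv} proves convergence to equilibrium in this class, including networks for which convergence in total variation is impossible. Theorem~\ref{th:poisson} shows that the Poisson property of \emph{one} generic neuron, in an equilibrium with finite moments, forces all of~\eqref{chain}. It thus constrains synapses that do not touch this neuron. Theorem~\ref{th:indep} determines, for self-inhibiting neurons, when the stationary rates can be independent, the strongest form of the hypothesis behind~\eqref{rate}.

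Several ingredients have a history. Stationary laws are known for a single self-correcting unit with deterministic drive~\cite{IW,BV}. Stability and moment bounds for one unit with exponential transfer function and a general memory kernel are proved in~\cite{BJKN}. Networks with symmetric weights and a finite memory window have been designed to sample prescribed count distributions~\cite{SS}. Discrete Gaussian equilibria occur in particular growth and deposition models with exponential rates~\cite{GW,Bal}. The sufficiency of our condition is an instance of partial balance in queueing networks~\cite{Kel,HT}, or of complex balance in reaction networks~\cite{ACK}. Its necessity is a Gaussian counterpart of a theorem of Cappelletti and Wiuf on Poisson laws~\cite{CW}.

Poisson outputs go back to Burke~\cite{Bur}. Melamed~\cite{Mel} identified the Poisson streams of a Jackson network, whose equilibrium is known in advance. In our converse the form of the equilibrium is the conclusion. Independent equilibria of diffusions arise from skew-symmetry conditions, which allow feedback~\cite{HW,OO}; see also~\cite{CMS} for Lotka--Volterra diffusions. For jump networks with pairwise transitions there is an abstract product-form criterion~\cite{CMST}. We are not aware of an earlier classification for the networks~\eqref{model}.

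Section~\ref{sec:def} fixes the notation. Section~\ref{sec:log} describes the lognormal networks, their convergence, and an extension to leaky neurons. Section~\ref{sec:stat} treats Poisson firing and independence, and Section~\ref{sec:disc} discusses the scope of the results. The three longer proofs are given in the appendices.

\section{Definition of the process and its equilibria}\label{sec:def}

\subsection{The balance equation}

Let $A$ be a finite set of units and $\mathcal L=(\ell_{ab})$ a real matrix with columns $\ell_b\in\R^A$. A unit whose row vanishes is an \emph{input}. The other units are \emph{neurons}. They form the set $R$, and $\mathcal L_R$ is the corresponding principal submatrix.

The state is the vector $x\in\R^A$ of log-rates. Unit $b$ fires at rate $\lambda_b(x)=e^{x_b}$, and its spike moves $x$ to $x+\ell_b$. We write $\Lambda=\sum_b\lambda_b$ and
\[
\G f(x)=\sum_b\lambda_b(x)\big(f(x+\ell_b)-f(x)\big).
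\]
The unit vectors are $e_a$, and $\nu*\delta_v$ is the measure $\nu$ shifted by $v$.

\begin{defi}
An equilibrium is a probability measure $\pi$ with $\pi(\Lambda)<\infty$ such that the process with initial law $\pi$ does not explode and is stationary.
\end{defi}

By Dynkin's formula, an equilibrium satisfies $\pi(\G f)=0$ for bounded $f$. It therefore solves the \emph{balance equation}
\begin{equation}\label{balance}
\sum_b(\lambda_b\nu)*\delta_{\ell_b}=\Lambda\nu .
\end{equation}
Conversely, let $\nu$ be a $\sigma$-finite solution of~\eqref{balance}. Let $\mu_t$ be the law of $x(t)$, restricted to the event that no explosion has occurred. Decomposing at the last spike shows that $\mu_t$ is the minimal nonnegative solution of
\begin{equation}\label{forward}
\mu_t=e^{-t\Lambda}\mu_0+\int_0^t e^{-(t-s)\Lambda}\sum_b(\lambda_b\mu_s)*\delta_{\ell_b}\,ds .
\end{equation}
The constant family $\nu$ solves this equation with initial value $\nu$. Hence $\mu_0\le\nu$ implies $\mu_t\le\nu$. If $\mu_0=\nu$ and $\nu(\Lambda)<\infty$, the expected number $\int_0^t\mu_s(\Lambda)\,ds$ of spikes is finite. There is then no explosion, and $\mu_t=\nu$. We record these standard facts.

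\begin{prop}\label{pr:balance}
A probability measure with finite mean rates is an equilibrium if and only if it solves~\eqref{balance}. For every $\sigma$-finite solution $\nu$, the inequality $\mu_0\le\nu$ implies $\mu_t\le\nu$ for all $t$.
\end{prop}

\subsection{Lognormal laws}

The process never leaves a coset of the group $\Gamma$ generated by the columns $\ell_b$. We therefore admit Gaussian laws that are degenerate or discrete.

Let $m\in\R^A$ and let $\Sigma$ be a symmetric positive semidefinite matrix. Its range $V$ carries the scalar product $(\Sigma\theta,\Sigma\theta')=\langle\theta,\Sigma\theta'\rangle$, with norm $\|\cdot\|$. For $x\in m+V$ and $\theta\in\mathbb C^A$ put
\[
g(x)=e^{-\|x-m\|^2/2},\qquad M(\theta)=e^{\langle\theta,m\rangle+\langle\theta,\Sigma\theta\rangle/2},
\]
where $\langle\cdot,\cdot\rangle$ is extended bilinearly. Further, let
\[
s_a=\Sigma e_a,\qquad y_a=M(e_a).
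\]
The pair $(y,\Sigma)$ determines $m$. Completing the square gives, for real $\theta$,
\begin{equation}\label{tilt}
e^{\langle\theta,x\rangle}g(x)=M(\theta)\,g(x-\Sigma\theta),
\qquad\text{so that}\qquad
\lambda_b(x)g(x)=y_b\,g(x-s_b).
\end{equation}

\begin{defi}
Let $H$ be a closed subgroup of $V$ that spans $V$. A probability measure is lognormal, with parameters $(y,\Sigma)$ and group $H$, if it is proportional to $g\eta$, where $\eta$ is Haar measure on a coset of $H$ in $m+V$.
\end{defi}

For $H=V$ the log-rates are normal with mean $m$ and covariance $\Sigma$. If $H$ is a lattice, they have a discrete Gaussian law. Whenever all $s_a$ belong to $H$, integrating~\eqref{tilt} gives
\begin{equation}\label{moments}
\E\lambda_a=y_a,\qquad \mathrm{Cov}(\lambda_a,\lambda_b)=y_ay_b\big(e^{\Sigma_{ab}}-1\big).
\end{equation}

\section{Lognormal networks}\label{sec:log}

\subsection{The routing condition}

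A lognormal law can solve~\eqref{balance} only if every $\ell_b$ belongs to $H$. In that case $\eta$ is invariant under the jumps. By~\eqref{tilt}, the balance equation then says that
\[
\sum_b y_b\,g(x-s_b-\ell_b)=\sum_b y_b\,g(x-s_b)
\]
on the coset. There the functions $g(x-v)/g(x)$, $v\in V$, are nonzero multiples of the homomorphisms $h\mapsto e^{(v,h)}$ of $H$. These are distinct because $H$ spans $V$, and hence they are linearly independent. Comparing coefficients proves the following.

\begin{theo}\label{th:class}
A lognormal law with parameters $(y,\Sigma)$ and group $H$ is an equilibrium if and only if $\Gamma\subset H$ and
\begin{equation}\label{routing}
\sum_b y_b\,\delta_{s_b+\ell_b}=\sum_b y_b\,\delta_{s_b}.
\end{equation}
\end{theo}

We call~\eqref{routing} the \emph{routing condition}. It implies that every unit $b$ has a successor $\sigma(b)$ with $s_b+\ell_b=s_{\sigma(b)}$, that is,
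\[
\ell_{ab}=\Sigma_{a\sigma(b)}-\Sigma_{ab}.
\]
In particular $\Gamma\subset V$. If the vectors $s_a$ are distinct, then~\eqref{routing} says precisely that these relations hold for a permutation $\sigma$ on whose cycles $y$ is constant. In all cases, taking first moments in~\eqref{routing} gives $\mathcal Ly=0$. Thus $y$ is a fixed point of the rate equation.

\subsection{Networks with one input}

\begin{assum}\label{as:one}
There is exactly one input, labelled $0$, and its rate $y_0$ is not random. The matrix $\mathcal L_R$ is invertible.
\end{assum}

Under this assumption a lognormal equilibrium has $s_0=0$ and $V=\R^R$. So $\Sigma$ is positive definite on $\R^R$, the vectors $s_a$ are distinct, and $\sigma$ is a permutation. The columns $\ell_b$ sum to zero along each cycle of $\sigma$. By invertibility every cycle contains the input, so there is only one cycle. Numbering the units along it, we find $s_j=\ell_0+\dots+\ell_{j-1}$. Conversely, \eqref{chain} gives~\eqref{routing} with all $y_a$ equal to $y_0$. We have obtained the criterion announced in the introduction.

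\begin{coro}\label{co:chain}
Under Assumption~\ref{as:one}, a lognormal equilibrium exists if and only if~\eqref{chain} holds for some numbering of the neurons. Its means and covariances are given by~\eqref{moments}, with $y_a=y_0$ for all $a$.
\end{coro}

Every positive definite matrix occurs as $\Sigma$.

\begin{exa}
The stochastic perfect integrator of~\cite{CR} is a single neuron with input weight $w_{21}>1$ and self-inhibition $w_{22}<1$, in the notation of that paper. It has a lognormal equilibrium exactly when $w_{21}w_{22}=1$. The values $w_{21}=1.2$ and $w_{22}=0.01$ used there do not satisfy this relation.
\end{exa}

\begin{exa}\label{ex:EI}
For $\gamma>0$ let
\[
\begin{pmatrix}\ell_{10}&\ell_{11}&\ell_{12}\\ \ell_{20}&\ell_{21}&\ell_{22}\end{pmatrix}
=\gamma\begin{pmatrix}1&1&-2\\2&3&-5\end{pmatrix},
\qquad
\Sigma=\gamma\begin{pmatrix}1&2\\2&5\end{pmatrix}.
\]
Neuron $1$ excites itself, and on its own it would explode. The inhibitory neuron $2$ stabilises it for every $\gamma$. In equilibrium the correlation coefficient of the two rates is
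\[
\frac{e^{2\gamma}-1}{\sqrt{(e^\gamma-1)(e^{5\gamma}-1)}},
\]
which tends to $2/\sqrt5$ as $\gamma\to0$. The decorrelation reported from simulations in~\cite{CR} is therefore not a general property of the model, even for weak synapses.
\end{exa}

\subsection{Convergence to equilibrium}

When $\Gamma$ is discrete, the process is a countable Markov chain with a finite invariant measure, and convergence in law is classical. However, $\Gamma$ need not be discrete. Take one input and two neurons with $y_0=y_1=y_2$, the cycle $0\to1\to2\to0$, and
\[
\Sigma=\begin{pmatrix}1&\beta\\ \beta&\beta^2\end{pmatrix},\qquad \beta\notin\mathbb Q .
\]
Then $\Gamma$ is dense in a line. From a deterministic initial state the law of $x(t)$ is always atomic, whereas the lognormal equilibrium on that line has no atoms. The next result covers such networks, with no Diophantine condition.

\begin{theo}\label{th:conv}
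Assume~\eqref{routing}, and start the network at any $\xi\in m+V$. Then it does not explode. As $t\to\infty$, the law of $x(t)$ converges weakly to the probability measure proportional to $g\eta$, where $\eta$ is Haar measure on $\xi+\overline\Gamma$. All moments $\E\prod_a\lambda_a(t)^{\theta_a}$, $\theta\in\R^A$, converge to those of the limit.
\end{theo}

The proof is in Appendix~\ref{app:conv}. In the setting of Corollary~\ref{co:chain}, all initial rates of the neurons are allowed, and $s_a\in\Gamma$ for all $a$. The expected rates therefore converge to the positive fixed point of~\eqref{rate}, as predicted in~\cite{CR}. Moreover, every equilibrium is a mixture of lognormal ones.

\subsection{Connection with leaky neurons}

The construction extends to general memory kernels if the neurons receive a matching Gaussian input. Tarr\`es, T\'oth and Valk\'o~\cite{TTV} use a similar matching for self-repelling polymers.

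Let $(\zeta(t))_{t\ge0}$ be a stationary Gaussian process in $\R^A$ with continuous paths. Put $y_a=\E e^{\zeta_a(0)}$ and $C_{ab}(t)=\mathrm{Cov}(\zeta_a(t),\zeta_b(0))$. Given $\zeta$, let the units fire with rates
\[
\lambda_a(t)=\exp\Big(\zeta_a(t)+\sum_b\int_{(0,t)}K_{ab}(t-s)\,dN_b(s)\Big).
\]

\begin{prop}\label{pr:leak}
Suppose that $K_{ab}=C_{a\sigma(b)}-C_{ab}$ for a permutation $\sigma$ with $y_{\sigma(b)}=y_b$. Then there is no explosion, and $\log\lambda(t)$ has the law of $\zeta(0)$ for every $t$.
\end{prop}

\begin{proof}
Let $S_b^t$ be the path $u\mapsto\mathrm{Cov}(\zeta(u),\zeta_b(t))$. Consider the jump process on path space that starts at $\zeta$ and, at time $t$, moves from $\omega$ to $\omega+S^t_{\sigma(b)}-S^t_b$ at rate $e^{\omega_b(t)}$. Its jumps are the spikes of the network.

By the Cameron--Martin formula, weighting the law of $\zeta$ by $e^{\omega_b(t)}/y_b$ shifts it by $S_b^t$. This law therefore satisfies the balance equation at every time $t$, with total mean rate $\sum_by_b$. The proof of Proposition~\ref{pr:balance} applies, with time integrals of the total rate in the exponents of~\eqref{forward}. So there is no explosion, and the path-valued state at time $t$ has the law of $\zeta$. Evaluating it at $u=t$ gives the claim.
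\end{proof}

In particular, each network of Corollary~\ref{co:chain} has a leaky version, with kernels $e^{-t/\tau}\ell_{ab}$ and Ornstein--Uhlenbeck input of covariance $e^{-t/\tau}\Sigma$, for which~\eqref{moments} is still exact.

\section{Poisson firing and independence}\label{sec:stat}

\subsection{Poisson spike trains}

We return to the model~\eqref{model}. In a lognormal equilibrium put
\[
\tilde\lambda_b(x)=\frac{\lambda_b(x-\ell_b)\,g(x-\ell_b)}{g(x)}=y_b\,\frac{g(x-s_b-\ell_b)}{g(x)} .
\]
The balance equation says that $\sum_b\tilde\lambda_b=\Lambda$. A path that visits $x^0,\dots,x^k$ through spikes of $b_1,\dots,b_k$ has weight
\[
g(x^0)\prod_i\lambda_{b_i}(x^{i-1})\,e^{-\int\Lambda}
=g(x^k)\prod_i\tilde\lambda_{b_i}(x^i)\,e^{-\int\Lambda}.
\]
Hence $\tilde\lambda_b$ is the rate of unit $b$ in reversed time. It is constant if $s_b+\ell_b=0$. This is the usual proof of Burke's theorem~\cite{Kel}, and it gives the following.

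\begin{prop}\label{pr:burke}
In a lognormal equilibrium, the units with $s_b+\ell_b=0$ fire independent Poisson trains with rates $y_b$.
\end{prop}

For instance, the inhibitory neuron of Example~\ref{ex:EI} fires a Poisson train, although it lies in a feedback loop.

A converse needs some hypothesis, since a neuron that only listens to a Poisson neuron may have arbitrary weights.

\begin{defi}
A neuron $b$ is generic if
\begin{enumerate}[(a)]
\item the numbers $\ell_{cb}$, $c\in A$, are pairwise distinct, and
\item $\sum_{c\in B}\ell_{bc}\ne0$ for every nonempty proper subset $B$ of $A$.
\end{enumerate}
\end{defi}

With one input, these conditions exclude finitely many hyperplanes of coupling matrices. They also hold for the last neuron in~\eqref{chain} for almost every $\Sigma$, and for neuron $2$ in Example~\ref{ex:EI}.

\begin{theo}\label{th:poisson}
Let Assumption~\ref{as:one} hold, and let $b$ be a generic neuron. The following are equivalent.
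\begin{enumerate}[(1)]
\item There is an equilibrium in which the rates have finite moments of all positive orders and $N_b$ is a Poisson process.
\item Condition~\eqref{chain} holds for a numbering in which $b$ is the last neuron.
\end{enumerate}
\end{theo}

The implication from (2) to (1) follows from Corollary~\ref{co:chain} and Proposition~\ref{pr:burke}. The other one is proved in Appendix~\ref{app:poisson}. There we commute the generator with repeated spikes of $b$, which splits it into one balance relation for each unit.

\subsection{Independent rates}

If $\Sigma$ is diagonal in~\eqref{chain}, the network is a feed-forward chain. We now drop the requirement of lognormality and ask for all equilibria with independent rates. Any number of inputs is allowed. As in~\cite{CR}, we assume self-inhibition.

\begin{assum}\label{as:self}
Every neuron $a$ has $\alpha_a:=-\ell_{aa}>0$.
\end{assum}

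Let $\ell_c'$ be the column $\ell_c$ with its diagonal entry replaced by $0$. Its support $T(c)$ is the set of \emph{targets} of $c$. A neuron without targets is \emph{terminal}. A \emph{loop} is a cyclic sequence of neurons, each of which is a target of the preceding one.

\begin{theo}\label{th:indep}
Under Assumption~\ref{as:self}, there is an equilibrium with independent rates and mean rates $y\in(0,\infty)^A$ if and only if $\mathcal Ly=0$ and every unit $c$ that has targets is of one of the following types.
\begin{enumerate}[(i)]
\item $\ell'_c=\alpha_be_b$ for a non-terminal neuron $b$.
\item $\ell'_c=\ell_b$ for a non-terminal neuron $b$.
\item $T(c)=\{b\}$ for a terminal neuron $b$.
\end{enumerate}
In this case every loop consists of neurons of type \textup{(i)}. If $\mathcal L_R$ is invertible, there are no loops.
\end{theo}

The proof is in Appendix~\ref{app:indep}. The list can be read by regarding $x_b/\alpha_b$ as a signed queue length. A unit of type (i) sends a customer to $b$. A unit of type (ii) triggers a departure from $b$, as in Gelenbe's networks~\cite{Gel}. Terminal neurons only record what arrives. No other cancellation between excitation, inhibition and shared input produces independence. In particular, the oscillator and the winner-takes-all circuit of~\cite{CR} have no equilibrium with independent rates, since each contains a loop with an inhibitory synapse.

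\section{Discussion and outlook}\label{sec:disc}

\subsection{Summary}

An equilibrium is lognormal exactly when the spikes carry the columns of $\Sigma$ into one another with balanced flux. Such networks can be strongly recurrent and strongly correlated. With one input and invertible coupling, their expected rates still converge to the fixed point of the rate equation. In that setting, and given finite moments, they are also the only networks in which a generic neuron fires a Poisson train. Independence, on the other hand, rules out all feedback between self-inhibiting neurons with invertible coupling.

\subsection{Open problems}

The routing condition is an exact tuning of the weights, and we have not estimated the distortion caused by a small violation of it. Theorem~\ref{th:indep} concerns independence, and it does not classify networks whose rates are merely uncorrelated. Theorem~\ref{th:poisson} does not cover repeated weights or several inputs. There one would have to decide when a superposition of several spike trains is Poisson. Finally, we do not know whether Theorem~\ref{th:poisson} has a counterpart for the general kernels of Proposition~\ref{pr:leak}.

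\appendix

\section{Proof of convergence to equilibrium}\label{app:conv}

We use an idea from the entropy theory of random walks~\cite{KV,BDKY}: if few states can be reached, the law of the process must become almost invariant under the jumps.

Let $d=|A|$, let $|\cdot|$ be the Euclidean norm, and let $N_t$ be the total number of spikes up to time $t$. Constants may depend on the network and on $\xi$. By~\eqref{tilt} and~\eqref{routing}, the weights $g(x)$ on the countable set $\xi+\Gamma$ solve the balance equation. Their sum may be infinite.

\subsection*{An a priori bound}
Let $X_k$ be the state after $k$ spikes. The weights $\Lambda g$ are invariant for this chain, so
\[
\Pb(X_k=x)\le\frac{\Lambda(x)g(x)}{\Lambda(\xi)g(\xi)}\le Ce^{-c|x|^2}.
\]
Moreover, $X_k$ takes at most $(k+1)^d$ values.

Let $t\ge1$, $r\ge(\log t)^{2/3}$ and $n=\lceil e^{2r^{3/2}}\rceil$. To leave the ball $\{|x|\le r\}$ by time $t$, the process must either leave it within $n$ spikes, or fire $n$ spikes inside it by time $t$. Inside the ball $\Lambda\le de^r$. A union bound and Markov's inequality give
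\[
\Pb\Big(\sup_{s\le t}|x(s)|>r\Big)\le C(n+1)^{d+1}e^{-cr^2}+\frac{tde^r}{n}\le C'e^{-r^{3/2}/2}.
\]
An exploding path leaves every ball, so there is no explosion. For every $\beta>0$ we also obtain, as $t\to\infty$,
\begin{equation}\label{apriori}
\E\sup_{s\le t}e^{\beta|x(s)|}\le t^{o(1)},\qquad
\E N_t=\E\int_0^t\Lambda(x(s))\,ds\le t^{1+o(1)}.
\end{equation}

\subsection*{Slow variation in time}
Multiplying all rates by $1+\delta$ turns the law of $x(t)$ into that of $x(t+\delta t)$. On $[0,t]$, the log-likelihood ratio of the original spike trains with respect to the accelerated ones is
\[
\delta\int_0^t\Lambda(x(s))\,ds-N_t\log(1+\delta).
\]
Its mean is at most $\delta^2\E N_t/2$. For bounded $\psi$, Pinsker's inequality gives
\[
\big|\E\psi(x(t+\delta t))-\E\psi(x(t))\big|\le\delta\,\|\psi\|_\infty\sqrt{\E N_t}.
\]
We divide by $\delta t$ and let $\delta\downarrow0$. By Dynkin's formula and~\eqref{apriori},
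\begin{equation}\label{slow}
\big|\E\,\G\psi(x(t))\big|\le\|\psi\|_\infty\,t^{-1/2+o(1)},
\end{equation}
uniformly in $\psi$.

\subsection*{Almost invariance}
Fix $t$, and put $f(x)=\Pb(x(t)=x)/g(x)$ on $m+V$. This function vanishes outside $\xi+\Gamma$, and $f\le1/g(\xi)$ by Proposition~\ref{pr:balance}. Take $\epsilon=t^{-2d}$ and $\psi=\log(f+\epsilon)$, so that $\|\psi\|_\infty=O(\log t)$.

For $z\in m+V$ write $u_b=f(z+s_b)$ and $v_b=f(z+s_{\sigma(b)})$. By~\eqref{tilt},
\[
-\E\,\G\psi(x(t))=\sum_zg(z)\sum_by_b\,u_b\log\frac{u_b+\epsilon}{v_b+\epsilon}.
\]
The sum has countably many nonzero terms and converges absolutely. With $\Xi(u)=\int_0^u\tau(\tau+\epsilon)^{-1}d\tau$ we have, for $u,v\ge0$,
\[
u\log\frac{u+\epsilon}{v+\epsilon}-\Xi(u)+\Xi(v)=\int_v^u\frac{u-\tau}{\tau+\epsilon}\,d\tau\ge\frac{(u-v)^2}{2(u+v+\epsilon)}.
\]
The routing condition gives $\sum_by_b(\Xi(u_b)-\Xi(v_b))=0$ for every $z$. Hence~\eqref{slow} yields, for each $b$,
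\begin{equation}\label{diss}
\sum_zg(z)\frac{(u_b-v_b)^2}{u_b+v_b+\epsilon}\le t^{-1/2+o(1)}.
\end{equation}

We claim that, for every $\beta>0$,
\begin{equation}\label{almost}
\sum_ze^{\beta|z|}g(z)\,|u_b-v_b|\longrightarrow0\qquad(t\to\infty).
\end{equation}
Let $D$ be the set of those $z$ for which $z+s_b$ or $z+s_{\sigma(b)}$ can be reached from $\xi$ by at most $t^2$ spikes. Then $\epsilon|D|$ is bounded, and so is $e^{2\beta|z|}g(z)$. By~\eqref{tilt} and~\eqref{apriori},
\[
\sum_{z\in D}e^{2\beta|z|}g(z)(u_b+v_b+\epsilon)\le C\,\E e^{(2\beta+1)|x(t)|}+C\le t^{o(1)}.
\]
By~\eqref{diss} and the Cauchy--Schwarz inequality, the set $D$ contributes at most $t^{-1/4+o(1)}$ to~\eqref{almost}. Its complement contributes at most
\[
C\,\E\big[e^{(\beta+1)|x(t)|};\,N_t>t^2\big].
\]
This tends to $0$ by the Cauchy--Schwarz inequality and~\eqref{apriori}, because $\Pb(N_t>t^2)\le t^{-1+o(1)}$. The claim follows.

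\subsection*{Identification of the limit}
For $\theta\in\mathbb C^A$ let $F_t(\theta)=\E e^{\langle\theta,x(t)\rangle}/M(\theta)$. From~\eqref{tilt} and the identity $M(\theta+e_a)=M(\theta)y_ae^{\langle\theta,s_a\rangle}$ we get
\[
\sum_ze^{\langle\theta,z\rangle}g(z)f(z+s_a)=M(\theta)F_t(\theta+e_a).
\]
Put $\theta^b=e_{\sigma(b)}-e_b$, so that $\Sigma\theta^b=\ell_b$. Then~\eqref{almost} implies
\begin{equation}\label{periodic}
F_t(\theta+\theta^b)-F_t(\theta)\longrightarrow0\qquad\text{for all }\theta\in\mathbb C^A .
\end{equation}
Since $F_t(0)=1$, we have $F_t(j\theta^b)\to1$ for every integer $j$. Now $\langle\theta^b,x(t)-\xi\rangle=(\ell_b,x(t)-\xi)$, and $x(t)-\xi$ lies in the span of the $\ell_b$. Therefore all exponential moments of $|x(t)|$ remain bounded as $t\to\infty$. The laws of $x(t)$ are tight, and exponential moments pass to weak limits.

Let $\nu$ be a limit point, let $F$ be the corresponding limit of $F_t$, and put $\eta=\nu/g$. For imaginary $\theta$, the function $M(\theta)F(\theta)$ is the Fourier transform of $g\eta$. By~\eqref{tilt}, $M(\theta)F(\theta+\theta^b)$ is the Fourier transform of $g\cdot(\eta*\delta_{-\ell_b})$. So~\eqref{periodic} shows that the Radon measure $\eta$ is invariant under $\Gamma$, and by continuity under $\overline\Gamma$. It is carried by $\xi+\overline\Gamma$, so it is a multiple of Haar measure on this coset. The limit point is thus unique, and Theorem~\ref{th:conv} is proved. \qed

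\section{Proof of the converse of Burke's theorem}\label{app:poisson}

Let $\pi$ be an equilibrium as in Theorem~\ref{th:poisson}(1), and let $y_b=\pi(\lambda_b)$. The operators
\[
J_cf(x)=\lambda_c(x)f(x+\ell_c)
\]
act on polynomials in the rates of the neurons, with $\lambda_0=y_0$ a constant. We have $\G=\sum_c(J_c-\lambda_c)$, and we abbreviate $J=J_b$.

\subsection*{Polynomials that the spike train does not predict}
For a step function $h:[0,\infty)\to[0,1]$, let $W_t$ be the product of $h(\tau)$ over the spike times $\tau\le t$ of $b$. As $N_b$ is Poisson,
\[
\E W_t=\exp\Big(y_b\int_0^t(h(\tau)-1)\,d\tau\Big).
\]
Let $\mathcal K$ be the linear space of polynomials $f$ such that
\[
\E\big[W_tf(x(t))\big]=\pi(f)\,\E W_t\qquad\text{for all $t$ and $h$}.
\]
It contains $1$. For $f\in\mathcal K$ we take right derivatives in $t$. Dynkin's formula permits this, since polynomials in the rates are uniformly integrable by stationarity. We get
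\[
\E\Big[W_t\big(\G f+(h(t+)-1)Jf\big)(x(t))\Big]=(h(t+)-1)\,y_b\,\pi(f)\,\E W_t .
\]
The value $h(t+)$ can be chosen freely without changing $W_t$. Therefore
\begin{equation}\label{closed}
\G f\in\mathcal K,\quad Jf\in\mathcal K,\quad \pi(\G f)=0,\quad\pi(Jf)=y_b\pi(f)\qquad(f\in\mathcal K).
\end{equation}

Let $\mathcal K'$ be the space of polynomials $f$ with $J^Nf\in\mathcal K$ for some $N$. By~\eqref{closed}, the number
\[
\phi(f)=y_b^{-N}\pi(J^Nf)
\]
does not depend on $N$ once $N$ is large. On any finite set of elements of $\mathcal K'$, the functional $\phi$ is thus integration against one probability measure.

\subsection*{Splitting the generator}
Direct computation gives the operator identities
\[
J\lambda_c=e^{\ell_{cb}}\lambda_cJ,\qquad JJ_c=e^{\ell_{cb}-\ell_{bc}}J_cJ .
\]
Hence $\G$ is a finite sum of operators
\[
\G_r=\sum_{c:\ \ell_{cb}-\ell_{bc}=r}J_c\ -\sum_{c:\ \ell_{cb}=r}\lambda_c
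\qquad\text{with}\qquad J\G_r=e^r\G_rJ .
\]
Let $f\in\mathcal K'$, say $J^{i_0}f\in\mathcal K$. For $i_0\le i\le N$, the polynomial
\[
J^{N-i}\G J^if=\sum_re^{-ri}\,J^N\G_rf
\]
lies in $\mathcal K$ and has mean zero under $\pi$, by~\eqref{closed}. For large $N$ we can solve this Vandermonde system for the terms $J^N\G_rf$. We conclude that
\begin{equation}\label{split}
\G_rf\in\mathcal K'\quad\text{and}\quad\phi(\G_rf)=0\qquad\text{for all }f\in\mathcal K'\text{ and all }r .
\end{equation}

\subsection*{The permutation}
Take $f=1$ and $r=\ell_{ab}$ for some $a\in A$. If the first sum in $\G_r$ were empty, we would have $\phi(\G_r1)<0$. So each of the $|A|$ distinct numbers $\ell_{ab}$ equals $\ell_{cb}-\ell_{bc}$ for some $c$. There is therefore a permutation $\sigma$ of $A$ with
\[
\ell_{\sigma(c)b}=\ell_{cb}-\ell_{bc},
\]
and the operators $\G_r$ are exactly the differences $J_c-\lambda_{\sigma(c)}$.

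Summing the last display over a cycle $B$ of $\sigma$ gives $\sum_{c\in B}\ell_{bc}=0$. By genericity there is only one cycle. Taking $c=b$ gives $\ell_{\sigma(b)b}=0=\ell_{0b}$, so $\sigma(b)=0$. We number the units $0,1,\dots,n=b$ along the cycle.

\subsection*{The covariance matrix}
Write $\lambda^k=\prod_{a\in R}\lambda_a^{k_a}$ for a vector $k$ of nonnegative integers. With indices modulo $n+1$,
\[
(J_c-\lambda_{c+1})\lambda^k=e^{\langle k,\ell_c\rangle}\lambda_c\lambda^k-\lambda_{c+1}\lambda^k .
\]
Suppose that $\lambda^k\in\mathcal K'$. Since $\lambda_0$ is constant, \eqref{split} shows successively that $\lambda_1\lambda^k,\dots,\lambda_n\lambda^k$ belong to $\mathcal K'$. By induction, $\mathcal K'$ contains all polynomials, and
\[
\phi(\lambda_{c+1}\lambda^k)=e^{\langle k,\ell_c\rangle}\phi(\lambda_c\lambda^k)>0 .
\]
Going once around the cycle with $k=e_a$ gives $\sum_c\ell_{ac}=0$. With $\Sigma$ defined by the partial sums in~\eqref{chain}, stopping at $j$ gives
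\[
\phi(\lambda_j\lambda^k)=y_0\exp\Big(\sum_ak_a\Sigma_{aj}\Big)\phi(\lambda^k).
\]
In particular $\phi(\lambda_j\lambda_a)=y_0^2e^{\Sigma_{aj}}$, so $\Sigma$ is symmetric. It follows that $\log\phi(\lambda^k)$ is the sum of $\langle k,\Sigma k\rangle/2$ and a linear function of $k$.

Given $v\in\mathbb Z^R$, choose $k$ with $k\pm v\ge0$. The Cauchy--Schwarz inequality
\[
\phi(\lambda^k)^2\le\phi(\lambda^{k+v})\,\phi(\lambda^{k-v})
\]
yields $\langle v,\Sigma v\rangle\ge0$. So $\Sigma$ is positive semidefinite. Its range contains the columns of the invertible matrix $\mathcal L_R$, and hence it is positive definite. This proves~\eqref{chain} and Theorem~\ref{th:poisson}. \qed

\section{Derivation of the networks with independent rates}\label{app:indep}

\subsection*{A functional equation}
Let $y\in(0,\infty)^A$, and let $t\in\mathbb C^A$ vanish on the inputs. For a neuron $a$ and a unit $c$ put
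\[
z_a=e^{\alpha_at_a},\quad Z_c=e^{\langle t,\ell_c'\rangle},\quad
\psi_a=\sum_{c\ne a}y_c\big(e^{\ell_{ac}t_a}-1\big),\quad \rho_a=\frac{\psi_a}{z_a-1}.
\]
For an input $c$ put $\rho_c=y_c$.

Consider a product law with mean rates $y$, and let $\varphi_a(\tau)=\E e^{\tau x_a}$. We test the balance equation with $e^{\langle t,x\rangle}$ for imaginary $t$. If only $t_a$ is nonzero, it reads
\begin{equation}\label{single}
(1-z_a^{-1})\,\varphi_a(t_a+1)=\psi_a\,\varphi_a(t_a).
\end{equation}
Given~\eqref{single}, and where no $z_a$ equals $1$, the mean of $\G e^{\langle t,x\rangle}$ is $\prod_a\varphi_a(t_a)$ times the difference of the two sides of
\begin{equation}\label{FE}
\sum_{c\in A}(Z_c-1)\rho_c=\sum_{a\in R}\psi_a .
\end{equation}

\subsection*{Necessity}
Assume that the product law is an equilibrium. Letting $t_a\to0$ in~\eqref{single} gives $\rho_a(0)=y_a$ for all neurons, which is the equation $\mathcal Ly=0$. Equation~\eqref{FE} holds for small imaginary $t$, and hence as an identity of meromorphic functions. Put $k_{ac}=\ell_{ac}/\alpha_a$.

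Let $b$ be a non-terminal neuron. The function $Z_b-1$ is not identically zero and does not depend on $t_b$. All terms of~\eqref{FE} other than $(Z_b-1)\rho_b$ are entire in $t_b$. So $\rho_b$ has no pole, and $\psi_b$ vanishes at $t_b=2\pi\sqrt{-1}/\alpha_b$. Taking real parts shows that all $k_{bc}$ are integers. Consequently $\rho_b=\sum_{j\in\mathbb Z}r_b(j)z_b^j$, where
\[
r_b(j)=\sum_{c\ne b:\ k_{bc}>j}y_c\quad(j\ge0),\qquad
r_b(j)=-\sum_{c\ne b:\ k_{bc}\le j}y_c\quad(j<0).
\]
Note that $\sum_jr_b(j)=y_b$. We set $r_b(j)=0$ if $j\notin\mathbb Z$ or if $b$ is terminal.

Fix neurons $a\ne b$, and set all other variables in~\eqref{FE} to zero. For real $i,j\ne0$, the coefficient of $z_a^iz_b^j:=e^{i\alpha_at_a+j\alpha_bt_b}$ gives
\begin{equation}\label{pair}
\mathbf 1_{\{k_{ab}=i\}}\,r_b(j)+\mathbf 1_{\{k_{ba}=j\}}\,r_a(i)+Q(i,j)=0 .
\end{equation}
Here $Q(i,j)\ge0$ is the sum of $y_c$ over the units $c\ne a,b$ with $k_{ac}=i$ and $k_{bc}=j$.

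\emph{Step 1. If $b$ is non-terminal, then $k_{bc}\le1$ for all $c$.}
Otherwise $r_b(1)>0$. Choose $a\in T(b)$ and let $i=k_{ab}$. Equation~\eqref{pair} at $(i,1)$ forces $k_{ba}=1$ and $r_a(i)<0$, so that $i<0$. At $(i,j)$ with $j<0$ it then gives $Q(i,j)=-r_b(j)$. By the definition of $r_a$,
\[
-r_a(i)\ge y_b+Q(i,1)+\sum_{j<0}Q(i,j).
\]
Using~\eqref{pair} at $(i,1)$ once more, we find
\[
r_b(1)\ge y_b-\sum_{j<0}r_b(j)=\sum_{j\ge0}r_b(j)\ge r_b(0)+r_b(1).
\]
This contradicts $r_b(0)\ge r_b(1)>0$. Hence $r_a(i)\le0$ for all neurons $a$ and all $i\ne0$.

\emph{Step 2. If a unit $c\ne b$ inhibits a non-terminal neuron $b$, then}
\begin{equation}\label{inherit}
k_{bc}=-1,\qquad c\notin T(b),\qquad \ell_{ac}=\ell_{ab}\quad\text{for all }a\in T(b).
\end{equation}
Indeed, for $a\in T(b)$, equation~\eqref{pair} and Step~1 give $Q(k_{ab},-1)\ge-r_b(-1)$. The right side is the total rate of the other units that inhibit $b$. The left side is a part of the same sum. So each of these units occurs in it, which proves~\eqref{inherit}. In particular $T(c)\supset\{b\}\cup T(b)$.

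\emph{Step 3. The three types.}
Suppose that $c$ has a single target $b$. If $b$ is terminal, then $c$ is of type (iii). Otherwise $c$ excites $b$ by Step~2, and $c$ is of type (i) by Step~1.

Suppose now that $c$ has two different targets $a$ and $b$. Then $Q(k_{ac},k_{bc})>0$, so one of the other two terms in~\eqref{pair} is negative. This means that $c$ inhibits one of the two neurons, and that this neuron acts on the other with the same weight as $c$ does. In particular, $c$ inhibits some non-terminal neuron.

Among the non-terminal targets that $c$ inhibits, choose $b$ with $|T(b)|$ maximal. If $c$ had a target $a\notin\{b\}\cup T(b)$, the preceding paragraph would show that $c$ inhibits $a$ and that $\ell_{ba}=\ell_{bc}<0$. Step~2 would then give $|T(a)|>|T(b)|$, a contradiction. Hence $T(c)=\{b\}\cup T(b)$, and $c$ is of type (ii) by~\eqref{inherit}.

\subsection*{Sufficiency}
Assume that $\mathcal Ly=0$ and that every unit $c$ with targets is of one of the three types. Denote the neuron $b$ in its description by $\sigma(c)$. If $c$ is of type (ii), then $\sigma(c)$ has one target fewer than $c$. Starting from any unit $c_0$ with targets and putting $c_{i+1}=\sigma(c_i)$, we therefore arrive at a first unit $c_k$ of type (i) or (iii). The targets of $c_0$ are the distinct neurons $c_1,\dots,c_{k+1}$, and
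\begin{equation}\label{path}
\ell'_{c_0}=-\alpha_{c_1}e_{c_1}-\dots-\alpha_{c_k}e_{c_k}+\ell'_{c_k}.
\end{equation}

For a unit $c$ with targets, let $I_c$ be the total rate of the other units that inhibit it, and let $U_c=y_c+I_c$. By~\eqref{path}, $U_c$ is the total rate of the units $c_0$ whose sequence $c_0,\dots,c_k$ contains $c$. We group the units that act on a neuron $b$ according to the predecessor of $b$ in their sequence. This gives
\begin{equation}\label{flux}
\psi_b=\sum_{\sigma(c)=b}U_c\big(e^{\ell_{bc}t_b}-1\big),\qquad
I_b=\sum_{\sigma(c)=b,\ \text{type (ii)}}U_c ,
\end{equation}
the second formula for non-terminal $b$. For such $b$ all nonzero incoming weights are $\pm\alpha_b$, so $\mathcal Ly=0$ yields
\begin{equation}\label{flux2}
U_b=\sum_{\sigma(c)=b,\ \text{type (i)}}U_c,\qquad \rho_b=U_b-I_b/z_b .
\end{equation}

If $\sigma(c)=b$, then $Z_c-1$ equals $e^{\ell_{bc}t_b}-1$, with the additional term $(Z_b-1)/z_b$ when $c$ is of type (ii). Hence, by~\eqref{flux},
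\[
\sum_cU_c(Z_c-1)=\sum_{b\in R}\psi_b+\sum_{b\text{ non-terminal}}I_b\,\frac{Z_b-1}{z_b}.
\]
By~\eqref{flux2}, this is~\eqref{FE}.

It remains to find marginals that satisfy~\eqref{single}. Consider neuron $a$ alone, driven by independent Poisson trains with rates $y_c$ and weights $\ell_{ac}$, $c\ne a$. This process does not explode, since the neuron's own spikes lower its rate. It is a Feller process, because the probabilities of the finite spike sequences are continuous in the initial state and sum to one. As $\sum_{c\ne a}y_c\ell_{ac}=\alpha_ay_a>0$, its generator satisfies
\[
\G x^2=2\alpha_ay_ax+C+e^x(\alpha_a^2-2\alpha_ax)\le C'-c'(|x|+e^x).
\]
The Krylov--Bogolyubov argument gives an equilibrium with finite mean rate. It satisfies~\eqref{single}, and letting $t_a\to0$ shows that its mean rate is $y_a$.

Take the product of these laws, with non-random input rates. By~\eqref{FE} and continuity in $t$, the two sides of~\eqref{balance} have the same Fourier transform. The product law is therefore an equilibrium by Proposition~\ref{pr:balance}.

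\subsection*{Loops}
Every target of a unit is one of its iterates under $\sigma$, so a loop lies on a cycle of $\sigma$. Along such a cycle $U_{\sigma(c)}\ge U_c$, by~\eqref{flux} and~\eqref{flux2}. The inequality is strict if $c$ is of type (ii), because $U_b=y_b+I_b>I_b$. Hence the cycle consists of neurons of type (i). Their columns $\alpha_{\sigma(c)}e_{\sigma(c)}-\alpha_ce_c$ sum to zero, so $\mathcal L_R$ is singular. This completes the proof of Theorem~\ref{th:indep}. \qed

\end{document}
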